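# Bounding the Preemptions of Individual Operations on Unrelated Parallel Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

It is shown that the preemptions in a minimum-makespan schedule on $m$ unrelated parallel processors can be controlled one operation at a time, an operation being the part of a job performed by one processor. Given any priority list of the operations, one can find in polynomial time an optimal schedule in which, simultaneously for all $h$, the $h$th operation is interrupted $O(\rho\log^2 2\rho)$ times, where $\rho=\min\{h,\lceil\sqrt m\,\rceil\}$. Any $q$ designated operations can be limited to $O(q^2\log 2q)$ interruptions in all, regardless of the numbers of jobs and processors. Examples show that these bounds are best possible to within the logarithmic factors.

## 1. Introduction

The problem considered in this paper is that of scheduling $n$ independent jobs on $m$ unrelated parallel processors so as to minimize the makespan $C_{\max}$, while protecting individual pieces of work from preemption.

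We assume that all jobs are available at time zero, and that job $j$ would take time $p_{ij}>0$ if it were run entirely on processor $i$. If it receives time $t_{ij}$ on processor $i$, its completion requires $\sum_i t_{ij}/p_{ij}=1$. At any instant, a processor runs at most one job and a job occupies at most one processor. Work may be suspended and resumed, on any processor, without loss of time.

We call a pair $(i,j)$ an *operation*. An *active period* of the operation is a maximal interval during which processor $i$ runs job $j$. Schedules have finitely many active periods. An operation is *interrupted* at the end of each of its active periods except the last. The number of *preemptions* is the total number of active periods minus $n$, so that

$$
\text{preemptions}=\text{interruptions}+(\text{number of operations used})-n. \tag{1.1}
$$

For identical processors, $m-1$ preemptions suffice for an optimal schedule [12], and for uniform processors $2(m-1)$ suffice [6]. Two suffice for two unrelated processors [4]. In the general case, Lawler and Labetoulle [9] reduced the problem to linear programming and obtained the bound $4m^2-5m+2$. They left open whether more than $2(m-1)$ preemptions are ever needed. The survey [10] reports a bound of about $7m^2/2$ and asks whether quadratic growth is necessary. Lenstra and Vakhania [11] showed that the problem becomes NP-hard if no operation may be interrupted.

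A bound on the total says little about where the interruptions fall. The analysis in [9] allows any given operation to be interrupted on the order of $m$ times, however important that operation may be.

Accordingly, suppose that the $mn$ operations are ranked in an arbitrary order, and let

$$
\rho(h)=\min\{h,\lceil\sqrt m\,\rceil\},\qquad
\lambda(k)=\lceil\log_2 2k\rceil,\qquad
b_h=\rho(h)\,\lambda(\rho(h)).
$$

We shall establish the following results.

1. There is an optimal schedule in which, for every $h$, the operation of rank $h$ is interrupted $O(\rho(h)\log^2 2\rho(h))$ times. Thus every operation has the guarantee $O(\sqrt m\log^2 2m)$, and also a guarantee that depends only on its rank.
2. Given costs $c_1\ge c_2\ge\cdots\ge0$ per interruption, the same schedule can be made to have total cost $O(\sum_{h\le5m}c_hb_h)$. In particular, any $q$ operations need only $O(q^2\log 2q)$ interruptions. Unit costs give $O(m^{3/2}\log 2m)$ preemptions altogether.
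3. There is an optimal schedule, possibly a different one, in which for every $q$ the interruptions of the first $q$ operations occur at no more than $16q^2$ distinct instants.
4. For every $m\ge32$ there is a ranked instance in which, for all $4\le q\le5m$, every optimal schedule interrupts the first $q$ operations $\Omega(q\rho(q))$ times, at $\Omega(\rho(q)^2)$ distinct instants.

The linear program, the dummy jobs, and the construction of a schedule from successive matchings are taken from [5, 9]. Our task is to choose each matching so that it differs little from its predecessor. The layer-growth argument in Lemma 2 adapts an idea that Bernstein, Holm and Rotenberg [1] used for online matching. The use of generic matrices for matchings goes back at least to Edmonds [3], and their enlargement into blocks is familiar from work on noncommutative rank [7]. Kratsch and Wahlström [8] used linear algebra to bound the number of vertices essential to a set of terminals, and Lemma 1 is in that spirit. The reweighting in Section 6 follows the method of Chazelle and Welzl [2]. We prove all four of our lemmas in full.

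## 2. Linear Programming Formulation

The totals $t_{ij}$ and the makespan of any schedule satisfy

$$
\sum_i \frac{t_{ij}}{p_{ij}}=1,\qquad
\sum_i t_{ij}\le C_{\max},\qquad
\sum_j t_{ij}\le C_{\max},\qquad
t_{ij}\ge0. \tag{2.1}
$$

Conversely, every solution of (2.1) is realized by a schedule [9], as the construction in Section 3 also shows.

Take a basic solution $T=(t_{ij})$ that minimizes $C_{\max}$. Since the total processing time is at most $mC_{\max}$, at most $m$ of the job inequalities are tight. There are $m$ processor inequalities and $n$ equations. Hence $T$ has at most $n+2m$ positive entries. It follows that at most $2m$ jobs use more than one processor, and that these jobs use at most $4m$ operations.

On each processor, combine all jobs that use only that processor into one dummy job. The resulting matrix $T'$ has at most $3m$ columns and $5m$ positive entries. Its row and column sums are still at most $C_{\max}$.

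A schedule for $T'$ gives a schedule for $T$ if we run the members of each dummy job one after another in its active periods. An interruption of the dummy then interrupts at most one member, and the members have no other interruptions.

List the positive entries of $T'$ as $f_1,\dots,f_r$, where $r\le5m$, in increasing order of the smallest rank among the operations they represent. Then

$$
\text{every operation represented by } f_h \text{ has rank at least } h. \tag{2.2}
$$

## 3. Construction of a Feasible Schedule

As in [9], form the square matrix

$$
T^*=\begin{pmatrix}T'&D_1\\ D_2&(T')^{\mathsf T}\end{pmatrix},
$$

where the nonnegative diagonal matrices $D_1,D_2$ bring every row and column sum to $C_{\max}$. Let $G_0$ be the bipartite graph on the rows and columns of $T^*$ whose edges are the positive entries. It has at most $14m$ edges. We identify $f_1,\dots,f_r$ with the edges in the upper left block. By the Birkhoff–von Neumann theorem, $G_0$ has a perfect matching $M_0$.

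Step $s=1,2,\dots$ proceeds as follows. Let $\delta\ge0$ be the least remaining entry on $M_{s-1}$. Run the operations $f_h\in M_{s-1}$ for time $\delta$, and subtract $\delta$ from all entries on $M_{s-1}$. If the matrix is now zero, stop. Otherwise choose an edge $e_s\in M_{s-1}$ whose entry is zero, and put $G_s=G_{s-1}-e_s$.

The remaining matrix has equal positive row and column sums, and its positive entries lie in $G_s$. Hence $G_s$ has a perfect matching. The symmetric difference of this matching with $M_{s-1}$ contains an $M_{s-1}$-alternating cycle through $e_s$. We call any such cycle in $G_{s-1}$ a *repair* at step $s$. Choose a repair, and exchange its matched and unmatched edges to obtain $M_s$.

Whichever repairs are chosen, the procedure produces a schedule of length $C_{\max}$ after at most $14m$ deletions. Moreover,

$$
f_h \text{ is interrupted only when a chosen repair contains it.} \tag{3.1}
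$$

It is convenient to study this process abstractly. A *deletion sequence* consists of bipartite graphs $G_0,\dots,G_N$ on the same vertices, with a perfect matching $M_s$ of each $G_s$, such that $G_s=G_{s-1}-e_s$ and $e_s\in M_{s-1}$. Repairs are defined as above. The next two sections apply to every deletion sequence.

## 4. Counting the Long Repairs

We wish to show that few steps lack a short repair. We begin with a fact from linear algebra.

Let $\mathcal X_0\supset\mathcal X_1\supset\cdots\supset\mathcal X_N$ be spaces of real square matrices, each containing a nonsingular matrix. Assume that each space consists of all matrices vanishing outside a prescribed set of positions. Assume also that the positions lost in passing from $\mathcal X_{s-1}$ to $\mathcal X_s$ form a rectangle, that is, the product of a set of rows and a set of columns.

Fix a set $I$ of rows, a set $J$ of columns, and a positive integer $D$. Call step $s$ *critical* if there are sets $I'\subseteq I$ and $J'\subseteq J$ of equal size such that, when the rows $I'$ and columns $J'$ are struck out,

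- some matrix of $\mathcal X_{s-1}$ becomes nonsingular, and
- every matrix of $\mathcal X_s$ has nullity at least $D$.

**Lemma 1.** *There are at most $|I||J|/D^2$ critical steps.*

*Proof.* For nonsingular $X$, let $\Lambda_X(E)$ be the submatrix of $X^{-1}EX^{-1}$ with rows $J$ and columns $I$. It is linear in $E$. Define

$$
d_s=\max\{\dim\Lambda_X(\mathcal X_s): X\in\mathcal X_s\text{ nonsingular}\}.
$$

Then $|I||J|\ge d_0\ge\cdots\ge d_N\ge0$. It suffices to show that $d_{s-1}\ge d_s+D^2$ at a critical step.

Let a tilde denote the striking out of $I'$ and $J'$, and let $P\times Q$ be the rectangle lost at this step. By hypothesis, there is a matrix $E_0$ supported on $P\times Q$ such that $\det(\tilde X+\tilde E_0)$ does not vanish identically for $X\in\mathcal X_s$. Choose $X\in\mathcal X_s$ so that

(i) $X$ is nonsingular and attains $d_s$;

(ii) $\tilde X$ has the greatest rank possible for a matrix from $\mathcal X_s$;

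(iii) $\tilde X+\tilde E_0$ is nonsingular.

Each condition holds outside the zero set of a nonzero polynomial on $\mathcal X_s$, so all three can be met together.

Let $c\ge D$ be the nullity of $\tilde X$. Let the $c$ rows of $A$ be a basis of its left null space, padded with zeros on $I'$. Let the $c$ columns of $B$ be a basis of its right null space, padded with zeros on $J'$. Then $AX$ vanishes outside the columns $J'$, and $XB$ vanishes outside the rows $I'$. Consequently

$$
AEB=(AX)(X^{-1}EX^{-1})(XB) \tag{4.1}
$$

is a linear function of $\Lambda_X(E)$.

This function vanishes for $E\in\mathcal X_s$. To see this, change row and column bases so that $\tilde X$ is an identity block bordered by zeros, with $AEB$ as the lower right $c\times c$ block of $\tilde E$. If that block had an entry $a\ne0$, then $\tilde X+\varepsilon\tilde E$ would have a minor of order $\operatorname{rank}\tilde X+1$ equal to $a\varepsilon+O(\varepsilon^2)$. This contradicts (ii).

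On the other hand, the columns of $A$ indexed by $P$ have rank $c$. Otherwise a nonzero combination of the rows of $A$ would vanish on $P$, and would give a left null vector of $\tilde X+\tilde E_0$, contrary to (iii). Likewise, the rows of $B$ indexed by $Q$ have rank $c$. Therefore $AEB$ ranges over all $c\times c$ matrices as $E$ ranges over the matrices supported on $P\times Q$.

Thus (4.1) maps $\Lambda_X(\mathcal X_{s-1})$ onto a space of dimension $c^2$, and its kernel contains $\Lambda_X(\mathcal X_s)$. Hence $d_{s-1}\ge d_s+c^2$. Q.E.D.

Now consider a deletion sequence with $\nu$ rows and $\nu$ columns. Suppose that at most $u$ rows and at most $u$ columns are designated as *guarded*.

**Lemma 2.** *Let $k$ be a positive integer. At all but at most $(k+u)^2$ steps $s$, there is a repair containing at most $2\lceil\nu/k\rceil\lambda(k)$ edges of $M_{s-1}$, none of which, except possibly $e_s$, has both ends guarded.*

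*Proof.* Put $D=\lceil\nu/k\rceil$ and $R=D\lambda(k)$. Make $D$ copies of every row and column. Let $\mathcal X_s$ consist of the matrices having an arbitrary $D\times D$ block for each edge of $G_s$, and zeros elsewhere. Let $I$ contain one copy of every row and all copies of the guarded rows, and define $J$ similarly.

Both sets have size at most $(k+u)D$. By Lemma 1, it is enough to prove that a step $s$ with no repair of the stated kind is critical.

Set aside the edges of $M_{s-1}-e_s$ that have both ends guarded. The other edges of $M_{s-1}$ will be the nodes of a directed graph $\Gamma$. There is an arc from $x$ to $y\ne x$ if the row of $x$ is adjacent in $G_{s-1}$ to the column of $y$. Write $z$ for the node $e_s$. Directed cycles through $z$ correspond to repairs, so there is no such cycle of length at most $2R$. The sets

$$
F=\{x\ne z:\operatorname{dist}(z,x)\le R\},\qquad
B=\{x\ne z:\operatorname{dist}(x,z)\le R\}
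$$

are therefore disjoint.

Choose a largest family of paths from $F$ to $B$ in $\Gamma-z$, subject to the conditions that the first nodes are distinct, the last nodes are distinct, and each node lies on at most $D$ paths. Let $\mu$ be its size. By a *cut* we mean a partition $(U,Z,V)$ of the nodes of $\Gamma-z$ with no arc from $U$ to $V$. The max-flow min-cut theorem gives

$$
\mu=\min_{(U,Z,V)}\bigl(D|Z|+|F\cap V|+|B\cap U|\bigr). \tag{4.2}
$$

We assert that some minimum cut has no out-neighbor of $z$ in $V$ and no in-neighbor of $z$ in $U$.

Start with any minimum cut. Let $V_i$ be the set of nodes of $V$ reachable from $z$ by a path of at most $i$ arcs, all of whose nodes after $z$ lie in $V$. In particular, $V_0=\emptyset$. For some $i<R$ we have

$$
D\,|V_{i+1}\setminus V_i|\le|V_i|. \tag{4.3}
$$

Otherwise each set would exceed its predecessor by at least one node, and by a factor of at least $1+1/D$. Since $(1+1/D)^D\ge2$, we would obtain $|V_D|\ge D$ and then $|V_R|\ge D\,2^{\lambda(k)-1}\ge\nu$. But $\Gamma-z$ has fewer than $\nu$ nodes.

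For this $i$, move $V_i$ to $U$ and $V_{i+1}\setminus V_i$ to $Z$. The result is a cut. Since $V_i\subseteq F$ and $F\cap B=\emptyset$, inequality (4.3) shows that its value has not increased. No out-neighbor of $z$ remains in $V$.

Now apply the same argument with the arcs reversed and the roles of $U,V$ and of $F,B$ exchanged. This removes all in-neighbors of $z$ from $U$. The nodes moved into $V$ belong to $B$, so none of them is an out-neighbor of $z$. The assertion follows.

Let $I'$ consist of the designated row copies of the last nodes of our paths, and let $J'$ consist of the designated column copies of their first nodes. Add to $I'$ and $J'$ all copies of the rows and columns of the edges set aside. Then $|I'|=|J'|$.

Give each edge corresponding to an arc of $\Gamma$ a multiplicity equal to the number of paths using that arc. Give each node of $\Gamma$, regarded as a matching edge, the multiplicity $D$ minus the number of paths containing it. At every row and column, these multiplicities sum to the number of copies not struck out. They can thus be realized by a perfect matching of those copies. Hence some matrix of $\mathcal X_{s-1}$ becomes nonsingular.

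Finally, take the cut supplied by the assertion. In $G_s$, the rows of the nodes in $U\cup\{z\}$ are adjacent only to columns of nodes in $U\cup Z$ and to columns set aside. The number of surviving copies of these rows is at least

$$
D(|U|+1)-|B\cap U|.
$$

At least $\mu-|F\cap V|$ paths start in $U\cup Z$. By (4.2), the number of surviving copies of these columns is therefore at most

$$
D(|U|+|Z|)-\mu+|F\cap V|=D|U|-|B\cap U|.
$$

The rows outnumber the columns by at least $D$. Every matrix of $\mathcal X_s$ consequently has nullity at least $D$ after the striking out, and the step is critical. Q.E.D.

## 5. Costs of Repairs

We next attach weights to the edges of a deletion sequence. The weight of a repair is the sum of the weights of all its edges, matched and unmatched.

**Lemma 3.** *Let $K$ be a positive integer and $S$ a set of at most $K$ edges. Let the remaining edges have nonnegative weights with total $W$. At all but at most $16K^2$ steps there is a repair that avoids $S$ and has weight at most $4W\lambda(K)/K$.*

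*Proof.* If every edge belongs to $S$, there are at most $K$ steps. Otherwise, since there are finitely many steps and cycles, a passage to the limit allows us to assume that the weights are positive and rational. After scaling, we may assume that they are integers, that $K$ divides $W$, and that $W\ge\nu+2K$, where $\nu$ is the number of rows.

Replace each edge outside $S$, of weight $w$, by a path of $2w+1$ edges. This introduces $w$ rows and $w$ columns. Replace each edge of $S$ by a path of five edges, and guard its four inner vertices. The new graph has at most $2W$ rows, and at most $2K$ guarded vertices on each side.

A perfect matching of the old graph lifts to the new graph by using the odd-numbered edges of the paths for matched edges, and the even-numbered edges of the other paths. Simulate the deletion of an edge by deleting the first edge of its path. We obtain a deletion sequence whose repairs correspond to the original repairs.

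Apply Lemma 2 with $k=u=2K$. At all but at most $16K^2$ steps, it supplies a repair with at most

$$
2\,\frac WK\,\lambda(2K)\le\frac{4W\lambda(K)}K
$$

matching edges. On the path for an edge of $S$, every perfect matching has an edge with both ends guarded, and this is not the first edge of the path. Hence the corresponding original repair avoids $S$. Its weight is the number of new rows on the lifted cycle, which is at most the number of matching edges on that cycle. Q.E.D.

**Lemma 4.** *Consider a deletion sequence with $N\le16m$ steps. Give distinct edges $f_1,\dots,f_r$ nonnegative weights $w_1,\dots,w_r$, and give all other edges weight zero. If $\ell_s$ is the least weight of a repair at step $s$, then*

$$
\sum_s\ell_s\le192\sum_h w_hb_h.
$$

*Proof.* Arrange the $\ell_s$ in nonincreasing order. Each of the first 16 is at most $\sum_h w_h$.

For $K\ge1$, consider the terms in positions $16K^2+1,\dots,16(K+1)^2$. There are at most $48K$ of them, and none unless $K<\sqrt m$. Lemma 3, with $S=\{f_h:h\le K\}$, bounds each by

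$$
\frac{4\lambda(K)}K\sum_{h>K}w_h.
$$

When these bounds are added, the coefficient of $w_h$ is at most

$$
16+192\sum_{1\le K<\rho(h)}\lambda(K)\le192\,b_h.
$$

Q.E.D.

## 6. Bounding the Number of Interruptions

We are now ready to specify the repairs in Section 3. Let $c_1\ge c_2\ge\cdots\ge0$ be given costs, with $c_h=0$ for $h>mn$. Put $H=\sum_{h\le5m}c_hb_h$, and define, for $h=1,\dots,r$,

$$
\eta_h=\frac1{384\,b_h},\qquad
\pi_h=\frac1{h^2}+\frac{c_hb_h}{H}.
$$

The last term is omitted if $H=0$.

Let $a_h$ count the repairs chosen so far that contain $f_h$, and let

$$
\phi_h=\pi_h(1+\eta_h)^{a_h},\qquad \Phi=\sum_h\phi_h.
$$

At each step, give $f_h$ the weight $\eta_h\phi_h$, give all other edges weight zero, and choose a repair of least weight. This requires one shortest path computation.

The increase in $\Phi$ at a step is exactly the weight of the chosen repair. Weights never decrease. The increase is therefore at most the least weight of a repair at that step with respect to the *final* weights. Since Lemma 4 holds for every deletion sequence and every choice of weights, we may apply it to the sequence just produced and to its final weights. This gives

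$$
\Phi^{\rm final}-\Phi^{\rm initial}
\le192\sum_h b_h\eta_h\phi_h^{\rm final}
=\tfrac12\Phi^{\rm final}.
$$

As $\Phi^{\rm initial}<3$, we conclude that at termination

$$
\sum_h\pi_h(1+\eta_h)^{a_h}<6. \tag{6.1}
$$

Two estimates follow from (6.1). Using $\pi_h\ge h^{-2}$ and $\ln(1+\eta_h)\ge\eta_h/2$, we obtain

$$
a_h\le768\,b_h\ln(6h^2). \tag{6.2}
$$

Using the second term of $\pi_h$ and $(1+\eta_h)^{a_h}\ge\eta_ha_h$, we obtain

$$
\sum_h c_ha_h\le2304\,H. \tag{6.3}
$$

It remains to restore the original jobs. By (3.1) and Section 2, the operations represented by $f_h$ have at most $a_h$ interruptions among them. Suppose that one of them has rank $q$. By (2.2), $h\le q$, so that $b_h\le b_q$ and $c_q\le c_h$. Also $h\le\min\{q,5m\}\le5\rho(q)^2$. Thus (6.2) and (6.3) give bounds in terms of the original ranks.

For rational data, the whole construction requires one linear program, one perfect matching, and $O(m)$ shortest path computations on numbers of polynomial length. We have proved the following theorem.

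**Theorem 5.** *For any instance, any ranking of its operations, and any costs $c_1\ge c_2\ge\cdots\ge0$, there is a $C_{\max}$-optimal schedule using at most $n+2m$ operations in which the numbers $g_q$ of interruptions of the operations of ranks $q=1,\dots,mn$ satisfy*

$$
g_q\le768\,b_q\ln\bigl(150\rho(q)^4\bigr)
=O\bigl(\rho(q)\log^2 2\rho(q)\bigr)\quad\text{for every }q,
$$

*and*

$$
\sum_q c_qg_q\le2304\sum_{h\le5m}c_hb_h.
$$

*For rational data, such a schedule can be found in polynomial time.*

To protect a set of $q$ operations, rank them first, give them cost one, and give the others cost zero. They then have $O(q\rho(q)\log 2\rho(q))$ interruptions in all. This is $O(q^2\log 2q)$, whatever the size of the rest of the problem. If all operations have cost one, (1.1) gives $O(m^{3/2}\log 2m)$ preemptions, in a schedule that also meets every individual bound.

A simpler rule controls the instants at which interruptions occur. Give $f_h$ the fixed weight $2^{-h}$, and always choose a repair of least weight. Such a repair avoids $\{f_h:h\le q\}$ whenever any repair does, because the later edges have total weight less than $2^{-q}$. By Lemma 3, this fails at no more than $16q^2$ steps. Together with (2.2) and (3.1), this proves the next theorem.

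**Theorem 6.** *For any instance and any ranking, there is a $C_{\max}$-optimal schedule in which, for every $q$, the interruptions of the first $q$ operations occur at no more than $16q^2$ distinct instants.*

## 7. A Lower Bound on the Number of Interruptions

We now construct an instance that forces many interruptions in each initial segment of the ranking. We first describe a matrix of processing totals, and then choose processing times that make it the only optimal one.

For $K\ge2$, take rows $\sigma,x_1,\dots,x_K,u_1,\dots,u_K$ and columns $\tau,y_1,\dots,y_K,v_1,\dots,v_K$. For $1\le a,b\le K$, place the following entries, all others being zero.

| Positions | Entry |
|---|---|
| $(x_a,y_b)$ | $1/K^2$ |
| $(x_a,v_a)$ and $(u_b,y_b)$ | $1-1/K$ |
| $(\sigma,v_a)$ and $(u_b,\tau)$ | $1/K$ |

This matrix is doubly stochastic. Call the $2K$ edges in the last line *special*. The graph has exactly one perfect matching for each pair $(a,b)$. It consists of $(\sigma,v_a)$, $(x_a,y_b)$, $(u_b,\tau)$, and the edges from the second line that cover the other vertices.

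Replace each special edge by a path of $2K+1$ edges, and every other edge by a path of three edges. Along the path replacing an entry $\theta$, place the entries $\theta,1-\theta,\dots,\theta$. We obtain a doubly stochastic matrix $B_K$ of order

$$
3K^2+4K+1\le6K^2.
$$

Given $m\ge32$, let $K^*$ be the largest power of two with $8(K^*)^2\le m$. The orders of $B_2,B_4,\dots,B_{K^*}$ sum to at most $m$. Let $\Theta=(\theta_{ij})$ be the $m\times m$ block diagonal matrix formed from these matrices and an identity block. Its rows will be processors and its columns jobs. Set

$$
Q_j=\sum_i i\,\theta_{ij},\qquad
p_{ij}=\begin{cases}Q_j/i,&\theta_{ij}>0,\\ 2Q_j/i,&\theta_{ij}=0.\end{cases}
$$

Then $\Theta$ satisfies (2.1) with $C_{\max}=1$.

In any schedule, the completion of job $j$ implies $\sum_i i\,t_{ij}\ge Q_j$. Equality requires that $t_{ij}=0$ wherever $\theta_{ij}=0$. Summing over the jobs, we find

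$$
\sum_i i=\sum_jQ_j\le\sum_i i\sum_jt_{ij}\le C_{\max}\sum_i i.
$$

Thus the optimal makespan is one, and an optimal schedule gives equality throughout. Every row of its matrix $T$ sums to one. Since there are $m$ jobs, every column also sums to one.

A job in the interior of a replacement path can use only two processors. The equations $\sum_i t_{ij}=1$ and $\sum_i i\,t_{ij}=Q_j$ determine both of its totals. Every path contains such a job, and the row and column sums then determine the rest of the path. The identity block is determined by its support. Hence $T=\Theta$ in every optimal schedule.

At all but finitely many instants, an optimal schedule therefore runs a perfect matching of each $B_K$. All $K^2$ pairs $(a,b)$ must occur, because each edge $(x_a,y_b)$ requires positive time.

For $l=1,\dots,K$, let *layer* $l$ of $B_K$ consist of the $l$th odd-numbered edge of each special path. A layer has $2K$ operations. Exactly two of them are active at a time, and these two identify $(a,b)$. There are at least $K^2-1$ changes of pair, each of which starts a new active period in the layer. The layer thus has at least $K^2+1$ active periods, and at least

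$$
(K-1)^2\ge K^2/4 \tag{7.1}
$$

interruptions. At most two of these occur at any one instant.

Rank the operations by listing one layer from each of $B_2,B_4,\dots,B_{K^*/2}$, then all the layers of $B_{K^*}$ in turn, and then everything else. Consider the first $q$ operations, where $4\le q\le5m$.

Suppose that they contain no complete layer of $B_{K^*}$. Let $K$ be the largest index for which they contain a complete layer of $B_K$. Then $q<8K$, and (7.1) gives at least $q^2/256$ interruptions, at no fewer than $q^2/512$ instants.

Suppose instead that they contain exactly $L\ge1$ complete layers of $B_{K^*}$. If $L<K^*$, then $q<2K^*+2K^*(L+1)\le6K^*L$. If $L=K^*$, then $q\le5m<160K^*L$. In either case there are at least

$$
L(K^*)^2/4\ge qK^*/640
$$

interruptions, at no fewer than $(K^*)^2/8$ instants. Since $\lceil\sqrt m\,\rceil\le6K^*$, we arrive at our last result.

**Theorem 7.** *For every $m\ge32$, there is an instance with $m$ processors and $m$ jobs, and a ranking of its operations, with the following property. In every $C_{\max}$-optimal schedule, and for every $4\le q\le5m$, the first $q$ operations have at least $q\rho(q)/3840$ interruptions, occurring at no fewer than $\rho(q)^2/512$ distinct instants.*

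In particular, one of the first $q$ operations is interrupted $\Omega(\rho(q))$ times. No nondecreasing bound in terms of rank can therefore improve on Theorem 5 by more than a factor $O(\log^2 2\rho(q))$. Summation by parts shows that the same instance forces a cost of at least $\sum_{h=4}^{5m}c_h\rho(h)/3840$ for every nonincreasing sequence of nonnegative costs. For $4\le q\le\sqrt m$, Theorem 6 is best possible to within a constant factor.

Whether the logarithmic factors in Theorem 5 are necessary remains open.
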